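# KUHN-TUCKER MULTIPLIERS FOR ALMOST EVERY RIGHT-HAND SIDE UNDER SMOOTH INEQUALITY CONSTRAINTS: THE EXACT NUMBER OF OBJECTIVES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider multiobjective problems in a separable Banach space, with $p$ objectives having convex Dini derivatives and finitely many constraints $g(x)\le b$. No constraint qualification is imposed. For almost every $b$, all local weak Pareto minima have Kuhn-Tucker multipliers in each of three cases: $p\le2$ and $g$ is $C^{1,1}$; $p\le3$ and the constraints are quasiconvex and $C^3$; $p\le7$, the objectives are convex and the constraints are quasiconvex and $C^5$. Examples of class $C^\infty$ in Hilbert space show that none of the numbers 2, 3, 7 can be raised. For larger $p$ and almost every $b$, the part of the Pareto front without multipliers has zero Hausdorff measure of dimension $p-2$, $p-3$ or $p-7$, respectively. The first and third exponents are optimal.

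**Key words:** Pareto minimum, constraint qualification, quasiconvexity, Hausdorff measure.

**MSC:** 90C29, 90C46, 58C25.

## 1. INTRODUCTION

Multiplier rules of Fritz John type are known under weak differentiability assumptions. To ensure that the multiplier of the objectives is nonzero one adds a constraint qualification. Ye (2001) does so for scalar problems with differentiable and Lipschitz data. Novo and Jiménez (2004) do so for multiobjective problems with directionally differentiable or quasiconvex inequalities, using a Mangasarian-Fromovitz condition. This condition concerns the unknown solution. For quasiconvex constraints it cannot be replaced by Slater's condition, because an active gradient may vanish (see Arrow and Enthoven 1961). We ask when it can be dropped for almost every right-hand side.

Two classical results bear on this question. For one objective, Clarke (1976) obtains normality for almost every right-hand side from the monotonicity of the value function. With several objectives, each scalarization has its own exceptional null set, and there is a continuum of scalarizations. Spingarn and Rockafellar (1979) use Sard's theorem to obtain a qualification at all feasible points, and Bolte, Hochart and Pauwels (2018) give a semialgebraic counterpart. This allows any number of objectives. However, Sard's theorem requires smoothness growing with the number of variables (Whitney 1935), and it is false for $C^\infty$ functions on Hilbert space (Kupka 1965).

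We show that there is an answer independent of the number of variables, governed by the number $p$ of objectives. Let $A_b\subset\mathbb R^p$ be the set of values of the local weak Pareto minima that have no Kuhn-Tucker multipliers. If the space is separable and the objectives have convex Dini derivatives, then for almost every $b$:

1. $\mathcal H^{p-2}(A_b)=0$ when the constraints are $C^{1,1}$ (Theorem 3.3).
2. $\mathcal H^{p-3}(A_b)=0$ when they are quasiconvex and $C^3$ (Theorem 3.5).
3. $\mathcal H^{p-7}(A_b)=0$ when they are quasiconvex and $C^5$ and the objectives are convex (Theorem 3.6).

In particular, $A_b$ is empty when $p$ is at most 2, 3 or 7, respectively. These three numbers are exact (Theorem 3.13). In cases 1 and 3 the exponent is also optimal for every larger $p$; in case 2 we do not claim this. The theorems apply even to constraints that violate the Mangasarian-Fromovitz condition at every level of an interval. We know of no earlier result of this kind for $p\ge2$ without convex constraints.

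Section 2 fixes the notation and collects the tools. Section 3 contains the estimates, the examples and the resulting optimality conditions.

## 2. NOTATIONS AND PRELIMINARIES

Let $X$ be a separable real Banach space and $\Omega\subset X$ a nonempty open convex set. Inequalities between vectors are componentwise, $\mathbf 1=(1,\dots,1)$, and $\Delta=\{\lambda\in\mathbb R^p:\lambda\ge0,\ \sum\lambda_i=1\}$. Smoothness is meant in the Fréchet sense, and Hölder conditions are local. We write $\mathcal H^\theta$ for Hausdorff measure. For $\theta\le0$ it denotes counting measure, so that $\mathcal H^\theta(A)=0$ means $A=\emptyset$.

Given $f:\Omega\to\mathbb R^p$, a $C^1$ map $g:\Omega\to\mathbb R^m$ and $b\in\mathbb R^m$, consider

$$(\mathrm{MP}_b)\qquad \mathrm{Min}\{f(x):x\in S_b\},\qquad S_b=\{x\in\Omega:g(x)\le b\}.$$

Throughout we assume that the Dini derivatives

$$Df_i(x,v)=\lim_{\tau\to0^+}\frac{f_i(x+\tau v)-f_i(x)}{\tau}$$

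exist, are finite and are convex in $v$. Both differentiable and convex objectives satisfy this.

**Definition 2.1.** A point $x\in S_b$ is a *weak Pareto minimum* if no $x'\in S_b$ has $f(x')<f(x)$. It is a *Pareto minimum* if $x'\in S_b$ and $f(x')\le f(x)$ imply $f(x')=f(x)$. The local notions are obtained by restricting $x'$ to a neighborhood of $x$.

**Definition 2.2.** Let $x\in S_b$ and $J_0=\{j:g_j(x)=b_j\}$. We call $x$ a *Kuhn-Tucker point* if there are $\lambda\in\Delta$ and $\mu_j\ge0$ such that

$$\sum_{i=1}^p\lambda_iDf_i(x,v)+\sum_{j\in J_0}\mu_jg_j'(x)v\ge0\qquad\forall v\in X.\tag{1}$$

The *abnormal set* $A_b$ consists of the values $f(x)$ at the local weak Pareto minima of $(\mathrm{MP}_b)$ that are not Kuhn-Tucker points.

Recall that a function is quasiconvex if its sublevel sets are convex. Pointwise limits preserve this property. The following alternative is standard (compare Rockafellar 1970, Theorem 21.2).

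**Proposition 2.3.** *Let $\varphi_1,\dots,\varphi_p$ be finite sublinear functions on $X$, and let $\ell_j$ be finitely many linear functionals. If no $v$ satisfies $\varphi_i(v)<0$ for all $i$ and $\ell_j(v)\le0$ for all $j$, then $\sum\lambda_i\varphi_i+\sum\mu_j\ell_j\ge0$ for some $\lambda\in\Delta$ and $\mu\ge0$.*

**Proof.** Let $C=\{v:\ell_j(v)\le0\ \forall j\}$. Separation in $\mathbb R^p$ gives $\lambda\in\Delta$ such that $F=\sum\lambda_i\varphi_i\ge0$ on $C$. The function $\inf_{c\in C}F(\cdot+c)$ is finite and sublinear, so it has a linear minorant $\xi$. Then $\xi\le F$, and $\xi\ge0$ on $C$. By Farkas' lemma, $\xi=-\sum\mu_j\ell_j$ with $\mu\ge0$. ∎

For $E\subset\mathbb R^n\times\mathbb R^m$ put $E_b=\{u:(u,b)\in E\}$.

**Proposition 2.4.** *Let $E$ be compact and $\theta\ge0$. Suppose that, for all $b_0$ and $\varepsilon>0$, the set $\{(u,\beta):(u,b_0+\beta\mathbf 1)\in E\}$ is covered by countably many products $B(u_i,r_i)\times I_i$, with $I_i$ measurable and $\sum r_i^\theta|I_i|<\varepsilon$. Then $\mathcal H^\theta(E_b)=0$ for almost every $b$.*

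**Proof.** The Hausdorff content $\mathcal H^\theta_\infty(E_{b_0+\beta\mathbf 1})$ is at most $\sum(2r_i)^\theta1_{I_i}(\beta)$, whose integral is less than $2^\theta\varepsilon$. Hence the content vanishes for almost every $\beta$. By compactness, $b\mapsto\mathcal H^\theta_\infty(E_b)$ is upper semicontinuous, so Fubini's theorem applies. ∎

The next fact belongs to the Dubovitskiĭ-Sard theory. See Bates (1993), Hajłasz and Zimmerman (2015) and, for related nonsmooth results, Azagra, Ferrera and Gómez-Gil (2016).

**Proposition 2.5.** *Let $E$ be compact and $\kappa>1$. Suppose that $|\beta|\le C|u-u'|^\kappa$ whenever $(u,b+\beta\mathbf 1)$ and $(u',b)$ belong to $E$. Then $\mathcal H^{n-\kappa}(E_b)=0$ for almost every $b$.*

**Proof.** Put $\theta=\max(n-\kappa,0)$, so that $r^{\theta+\kappa}\le r^n$ for $r\le1$. The set in Proposition 2.4 is the graph of a function $\psi$ on a compact set $D\subset\mathbb R^n$, with $|\psi(u)-\psi(u')|\le C|u-u'|^\kappa$. The case $n=0$ is trivial.

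The points of $D$ that are not density points can be covered by balls with $\sum r_i^n<\varepsilon$. Their contribution to the required sum is $O(\varepsilon)$.

Let $u$ be a density point, and divide a segment $[u,u']$, $u'\in D$, into $N$ equal parts. If $u'$ is close to $u$, every division point is within $|u-u'|/N$ of $D$. Hence

$$|\psi(u)-\psi(u')|\le 3^\kappa CN^{1-\kappa}|u-u'|^\kappa .$$

Thus the oscillation of $\psi$ on $B(u,r)$ is $o(r^\kappa)$. By Vitali's lemma, the density points are covered by balls $B(u_i,r_i)$, $r_i\le1$, on which the oscillation is at most $\varepsilon r_i^\kappa$, with the balls $B(u_i,r_i/5)$ disjoint. Their contribution is also $O(\varepsilon)$. ∎

## 3. ESTIMATES FOR THE ABNORMAL SET AND APPLICATIONS TO OPTIMALITY CONDITIONS

Two reductions will be used in the proofs.

First, a local weak Pareto minimum is a global one on some ball from a fixed countable base of $\Omega$. All our hypotheses pass to such balls, so it suffices to treat global minima.

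Second, we may assume Slater's condition: $g(\hat x)<b$ for some $\hat x\in\Omega$. Indeed, it holds in the interior of $g(\Omega)+\mathbb R^m_+$. The boundary of this set meets each line parallel to $\mathbf 1$ at most once, and is therefore null.

**Definition 3.1.** A point $x\in S_b$ has an *escape of order* $\kappa$ if there are $v\in X$ and $N\in\mathbb N$ such that, for $0<\tau\le1/N$,

$$x+\tau v\in\Omega,\qquad f(x+\tau v)\le f(x)-\tau\mathbf 1,\qquad g(x+\tau v)\le b+N\tau^\kappa\mathbf 1.\tag{2}$$

We denote by $A_b^\kappa$ the set of values of the weak Pareto minima with this property.

**Proposition 3.2.** *If $\kappa>1$, then $\mathcal H^{p-\kappa}(A_b^\kappa)=0$ for almost every $b$.*

**Proof.** Cover the pairs $(t,b)$ with $t\in A_b^\kappa$ by countably many subsets $E$, each having a common $N$ in (2) and diameter less than $1/N$.

Let $(t,b),(t',b')\in E$ and $|t-t'|<\tau\le1/N$. The escape belonging to $(t',b')$ gives a point where $f<t$ and $g\le b'+N\tau^\kappa\mathbf 1$. This point cannot lie in $S_b$. Letting $\tau$ decrease to $|t-t'|$, we get

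$$\min_j(b_j-b_j')\le N|t-t'|^\kappa .$$

The inequality persists on the closure of $E$, to which Proposition 2.5 applies. ∎

**Theorem 3.3.** *If $g$ is of class $C^{1,\kappa-1}$ with $1<\kappa\le2$, then $\mathcal H^{p-\kappa}(A_b)=0$ for almost every $b$.*

**Proof.** If $x$ is not a Kuhn-Tucker point, Proposition 2.3 gives $v$ with $Df_i(x,v)<-1$ for all $i$ and $g_j'(x)v\le0$ for $j\in J_0$. Taylor's formula gives (2), and Proposition 3.2 applies. ∎

A fixed equality constraint $h(x)=0$ may be added in this theorem, with its usual term in (1), if $f$ is Hadamard differentiable and $h:\Omega\to\mathbb R^r$ is $C^{1,\kappa-1}$ with surjective derivative. Then $v$ can be taken in $\ker h'(x)$, and the ray in (2) is replaced by a curve $x+\tau v+O(\tau^\kappa)$ in $h^{-1}(0)$.

We turn to quasiconvex constraints. The polynomial fact behind the next lemma appears, in finite dimension, in Ahmadi et al. (2013).

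**Lemma 3.4.** *Let $\varphi$ be quasiconvex and $C^k$ on $\Omega$, and let $\varphi(x)>\inf\varphi$. Suppose that the first nonzero derivative of $\varphi$ at $x$ has order $j$, $1\le j\le k$. Then $j$ is odd, and there is $\ell_x\in X^*\setminus\{0\}$ with*

$$\varphi(x+v)=\varphi(x)+\ell_x(v)^j+o(\|v\|^j).$$

*Moreover, $\varphi(x')\le\varphi(x)$ implies $\ell_x(x'-x)\le0$, and $\varphi(x')<\varphi(x)$ implies $\ell_x(x'-x)<0$.*

In this situation we say that $x$ has *order* $j$ for $\varphi$.

**Proof.** The homogeneous polynomial

$$P(v)=\lim_{\tau\to0^+}\tau^{-j}\big(\varphi(x+\tau v)-\varphi(x)\big)$$

is nonzero and quasiconvex. If $\varphi(x+v)\le\varphi(x)$, then $P(v)\le0$. If $\varphi(x+v)<\varphi(x)$, quasiconvexity also gives $\varphi(x-\tau v)\ge\varphi(x)$, so $P(-v)\ge0$. For even $j$, $P$ would vanish on a nonempty open set. Hence $j$ is odd.

The set $\{P<0\}$ is a nonempty open convex cone not containing $0$, so some $\xi\in X^*$ is negative on it. Since $P$ is odd, it vanishes on $\ker\xi$, and it is nonnegative on $\{\xi>0\}$. For $c\ge0$, the closed convex set $\{P\le c\}$ contains $\ker\xi$ and is therefore invariant under translation by $\ker\xi$. Thus $P$ depends only on $\xi$ in $\{\xi>0\}$, and is a positive multiple of $\xi^j$.

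This gives $\ell_x$ and the first implication. The second follows because $\{\varphi<\varphi(x)\}$ is open. ∎

**Theorem 3.5.** *If each $g_j$ is quasiconvex and $C^3$, then $\mathcal H^{p-3}(A_b)=0$ for almost every $b$.*

**Proof.** Take $v$ as in the proof of Theorem 3.3 and add a small positive multiple of $\hat x-x$. By sublinearity, $Df_i(x,v)<-1$ still holds. By Lemma 3.4, each active constraint now satisfies either $g_j'(x)v<0$ or $g_j'(x)=0$, $g_j''(x)=0$. So $x$ has an escape of order 3, and Proposition 3.2 applies. ∎

Convexity of the objectives gains four more dimensions.

**Theorem 3.6.** *If each $f_i$ is convex and each $g_j$ is quasiconvex and $C^5$, then $\mathcal H^{p-7}(A_b)=0$ for almost every $b$.*

We need two lemmas. The first treats very degenerate constraints and the second treats points of order 3. A point $t$ of the front with supporting weight $\lambda$ will be represented by $t-\lambda$. This device goes back to Minty (1962) and, in the approximation of convex bodies, to Dudley (1974).

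**Lemma 3.7.** *Under the hypotheses of Theorem 3.6, $\mathcal H^{p-7}(A_b^5)=0$ for almost every $b$.*

**Proof.** The set $f(S_b)+\mathbb R^p_+$ is convex. So for each $t\in A_b^5$ there is $\lambda\in\Delta$ with $\langle\lambda,f-t\rangle\ge0$ on $S_b$. Split the triples $(t,\lambda,b)$ into countably many families, each with a common $N$ in (2) and diameter less than $N^{-4}$. Fix one family.

Take two of its triples with $\sigma=\min_j(b_j-b_j')>0$. The escape of the primed triple, at $\tau=(\sigma/N)^{1/5}$, lies in $S_b$. Therefore

$$\langle\lambda,t'-t\rangle\ge(\sigma/N)^{1/5}.\tag{3}$$

This remains true on the closure of the family. Let $E$ be the image of that closure under $(t,\lambda,b)\mapsto(u,b)$, where $u=t-\lambda$.

Fix a line $b=b_0+\beta\mathbf 1$, and cover the range of $u$ by $O(\rho^{-p})$ balls $B(u_0,\rho)$. If two triples over this line belong to the same ball and $\beta-\beta'\ge N\rho^{10}$, then (3) gives

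$$|t'-u_0|^2-|t-u_0|^2=2\langle\lambda,t'-t\rangle+2\langle u-u_0,t'-t\rangle+|t'-t|^2\ge\rho^2 .$$

Since $|t-u_0|$ is bounded, a ball admits only $O(\rho^{-2})$ values of $\beta$ that are mutually $N\rho^{10}$ apart. All its values of $\beta$ thus lie in a set of measure $O(\rho^8)$.

For $\theta=\max(p-7,0)$, the sum in Proposition 2.4 is $O(\rho^{\theta+8-p})$, which tends to $0$. Hence $\mathcal H^\theta(E_b)=0$ for almost every $b$.

Finally, two triples of the original family with the same $b$ satisfy $\langle\lambda-\lambda',t'-t\rangle\ge0$, so $|t-t'|\le|u-u'|$. The corresponding part of $A_b^5$ is therefore a Lipschitz image of a subset of $E_b$. ∎

**Lemma 3.8.** *Let $\varphi$ be quasiconvex and $C^4$, let $x_0$ have order $j\in\{1,3\}$, and let $\eta>0$. There is a neighborhood $U$ of $x_0$ such that, if $x,x'\in U$ have order $j$ and $\varphi(x)-\varphi(x')=\delta^3\ge0$, then:*

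*(i) $\ell_{x'}(x-x')\le\eta\delta$.*

*(ii) $\ell_x(x-x')\ge\delta/2$ if $j=3$.*

**Proof.** For $\delta=0$ this follows from Lemma 3.4. Let $\delta>0$ and fix $v$ with $\ell_{x_0}(v)=1$. As $U$ shrinks, $\delta\to0$ and $\ell_x(v)\to1$, uniformly.

Let $j=1$ and $y'=x'+2\delta^3v$. For small $U$ we have $\varphi(y')\ge\varphi(x)$, so $\varphi'(y')(x-y')\le0$. Since $\varphi'(y')=\ell_{x'}+O(\delta^3)$, we get $\ell_{x'}(x-x')\le O(\delta^3)$, which gives (i).

Let $j=3$. Uniformly over points $x\in U$ of order 3,

$$\varphi(x+\tau v)=\varphi(x)+\ell_x(v)^3\tau^3+O(\tau^4),\qquad \varphi'(x+\tau v)=3\ell_x(v)^2\tau^2\ell_x+O(\tau^3).$$

For small $U$, it follows that $\varphi(x'+\frac23\delta v)\le\varphi(x)$. Lemma 3.4 then gives $\ell_x(x-x')\ge\frac23\delta\,\ell_x(v)$, and (ii) follows.

For (i), choose $\Lambda>\eta$ with $\Lambda^3-(\Lambda-\eta/2)^3>2$, and put

$$y'=x'+\Lambda\delta v,\qquad y=x+(\Lambda-\eta/2)\delta v .$$

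As $U$ shrinks,

$$\varphi(y')-\varphi(y)=\delta^3\big(\Lambda^3-(\Lambda-\eta/2)^3-1+o(1)\big)>0,$$

so $\varphi'(y')(y-y')\le0$. The expansion of $\varphi'$ gives

$$\ell_{x'}(y-y')\le O(\delta)\|y-y'\|=o(\delta).$$

Thus $\ell_{x'}(x-x')\le(\eta/2+o(1))\delta$. ∎

**Proof of Theorem 3.6.** Let $x$ be a weak Pareto minimum that is not a Kuhn-Tucker point. Let $J_1$ and $J_3$ be the sets of active indices for which $x$ has order 1 and 3, and let $\ell_j$ be the corresponding functionals. By Slater's condition and Lemma 3.4, the first four derivatives of every other active constraint vanish at $x$.

Suppose that some $v$ satisfies $Df_i(x,v)<0$ for all $i$ and $\ell_j(v)\le0$ for $j\in J_1\cup J_3$. Adding a small multiple of $\hat x-x$ makes all these inequalities strict. After rescaling $v$ we obtain an escape of order 5. Such points are covered by Lemma 3.7.

Otherwise, Proposition 2.3 gives $\lambda\in\Delta$ and $\mu\ge0$ with

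$$\sum_i\lambda_iDf_i(x,\cdot)+\sum_{j\in J_1\cup J_3}\mu_j\ell_j\ge0.\tag{4}$$

Since $x$ is not a Kuhn-Tucker point, $\mu_k>0$ for some $k\in J_3$. By separability, the quadruples $(x,b,\lambda,\mu)$ so obtained can be split into countably many families in each of which:

- $J_1$, $J_3$ and $k$ are fixed, and $t=f(x)$ and $b$ are bounded;
- $\mu_k\ge1/N$ and $\mu_j\le N$ for all $j$, with $N$ fixed;
- $x$ lies in a fixed open set where Lemma 3.8 holds for all $g_j$, $j\in J_1\cup J_3$, with $\eta=1/(4mN^2)$.

Take two members of a family and put $\delta_j=|b_j-b_j'|^{1/3}$. By convexity, $Df_i(x,x'-x)\le t_i'-t_i$. Applying (4) at both points and adding, we obtain

$$\langle\lambda-\lambda',t'-t\rangle\ge\sum_{j\in J_1\cup J_3}\big[\mu_j\ell_j(x-x')+\mu_j'\ell_j'(x'-x)\big].$$

In the $j$-th bracket, the term belonging to the point with the larger value of $g_j$ is nonnegative by Lemma 3.4. For $j=k$ it is at least $\delta_k/(2N)$ by Lemma 3.8(ii). The other term is at least $-N\eta\delta_j$ by Lemma 3.8(i).

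Let $\Pi$ be the orthogonal projection of $\mathbb R^p$ onto $\mathbf 1^\perp\cong\mathbb R^{p-1}$, and put $u=\Pi(t-\lambda)$. Since $\lambda-\lambda'\in\mathbf 1^\perp$,

$$|u-u'|^2\ge|\Pi(t-t')|^2+\frac{\delta_k}{N}-\frac1{2mN}\sum_{j=1}^m\delta_j.\tag{5}$$

Without its first term on the right, (5) passes to the closure $E$ of the set of pairs $(u,b)$. For $b-b'=\beta\mathbf 1$ it yields

$$|\beta|\le(2N)^3|u-u'|^6 .$$

Proposition 2.5, with $n=p-1$ and $\kappa=6$, gives $\mathcal H^{p-7}(E_b)=0$ for almost every $b$.

For two members with $b=b'$, neither $t<t'$ nor $t'<t$ holds. Hence $\max_i|t_i-t_i'|\le2|\Pi(t-t')|\le2|u-u'|$ by (5). The corresponding part of $A_b$ is again a Lipschitz image of a subset of $E_b$. ∎

We now construct the examples. Following the idea of Kupka (1965), we store the digits of $b$ in separate coordinates of a Hilbert space.

Let $Y=\ell_2(\mathbb N;\mathbb R^d)$, and for $w\in Y$ put $u_k=kw_k$, $k\ge1$. Every bounded sequence $(u_k)$ arises in this way. In each series below, the coefficients decay faster than any power of $k$. Each derivative of the remaining factor is bounded, on bounded sets, by a polynomial in $k$. The sums are therefore $C^\infty$ and may be differentiated termwise.

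Let $\mathcal D\subset\mathbb Z^d$ be a finite set of *digits*, divided into classes $\mathcal D_0,\dots,\mathcal D_{M-1}$ of at least $q\ge1$ elements each. Choose two smooth functions on $\mathbb R^d$:

- $\omega$ has compact support, takes values in $[0,M-1]$, and equals $c$ within distance $1/3$ of $\mathcal D_c$;
- $\alpha$ takes values in $[0,1]$, vanishes within distance $1/5$ of $\mathcal D$, and equals 1 at distance at least $1/4$ from $\mathcal D$.

Put

$$W(w)=\sum_kM^{-k}\omega(u_k),\qquad K=\{w:u_k\in\mathcal D\ \ \forall k\},\qquad K_b=K\cap W^{-1}(b).$$

All derivatives of $W$ vanish on $K$. From now on $b\in(0,1)$ is irrational. Then $w\in K_b$ exactly when each $u_k$ lies in the class prescribed by the $k$-th digit of $b$ in base $M$.

Suppose that $0<r\le1/2$ and $r\operatorname{diam}_\infty\mathcal D\le1/4$. If two digit sequences first differ at $k$, their sums $\sum r^lu_l$ are at least $r^k/2$ apart. The mass distribution principle gives

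$$\dim_H\Big\{\sum_kr^ku_k:w\in K_b\Big\}\ge\frac{\log q}{\log(1/r)}.\tag{6}$$

**Example 3.9.** *Let $1<\kappa\le2$ and $0\le\theta<p-\kappa$. On a separable Hilbert space there are $p$ continuous linear objectives and one constraint of class $C^{1,\kappa-1}$ (of class $C^\infty$ if $\kappa=2$) such that $\dim_HA_b>\theta$ for every irrational $b\in(0,1)$.*

Take $d=p$. Let $\mathcal D$ consist of the integer vectors whose first $p-1$ coordinates lie in $\{0,\dots,N-1\}$ and whose coordinate sum lies in $\{0,-1,\dots,1-N\}$. Thus $\mathcal D$ has $N$ layers of constant sum, each with $N^{p-1}$ elements, and $\operatorname{diam}_\infty\mathcal D\le pN$.

Let $M$ be the least multiple of $N$ with $M\ge(4pN)^\kappa$, and put $r=M^{-1/\kappa}$ and $q=\lfloor N^p/M\rfloor$. The right side of (6) tends to $p-\kappa$ as $N\to\infty$. Fix $N$ so that it exceeds $\theta$.

Split each layer into $M/N$ classes of at least $q$ elements, and number the classes by decreasing coordinate sum. Then distinct digits $u\le u'$ satisfy $\omega(u)\ge\omega(u')+1$.

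Let $\pi:\mathbb R^p\to\operatorname{co}\mathcal D$ be smooth, compactly supported, and equal to each digit within distance $1/3$ of it. Put $T(w)=\sum r^k\pi(u_k)$. On $\mathbb R^p\times Y$ define

$$f(t,w)=t,\qquad g(t,w)=W(w)+2M\Big(2^\kappa|t-T(w)|^\kappa+\sum_kM^{-k}\alpha(u_k)\Big).$$

Let $w^*\in K_b$ and $t^*=T(w^*)$. At $(t^*,w^*)$ we have $g=b$ and $g'=0$, so (1) fails.

To see that this point is a Pareto minimum, let $t\le t^*$. Suppose that there is a first index $k$ with $|u_k-u_k^*|>1/4$. Then $W(w)\ge b-M^{1-k}$. If $\alpha(u_k)=1$, this gives $g(t,w)>b$. Otherwise $u_k$ is within $1/4$ of a digit $u\ne u_k^*$, and there are two cases.

- If $u\le u_k^*$, then $W(w)>b$, because $b$ is irrational.
- If not, some coordinate of $T(w)-t^*$ is at least $r^k/2$. Hence $2^\kappa|t-T(w)|^\kappa\ge M^{-k}$.

In both cases $g(t,w)>b$. If there is no such $k$, then $W(w)=b$ and $T(w)=t^*$, so feasibility forces $t=t^*$. Thus $T(K_b)\subset A_b$, and (6) proves the claim.

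For $\kappa=2$ and any finite $s$, the same construction gives a $C^s$ example in finite dimension. Extend $\omega,\alpha,\pi$ periodically with a large integer period $B$, take $Y=(\mathbb R^p)^n$, and put $u_{(l-1)n+i}=B^lw_i$ for $1\le i\le n$. Every digit sequence is then realized modulo $B$ with error less than $1/5$. The series converge in $C^s$ as soon as $rB^{s/n}<1$.

The other two examples require quasiconvex functions with an interval of critical values.

**Lemma 3.10.** *Put $\gamma=M^{-1/3}$ and $a(w)=\sum_k\gamma^{2k}\alpha(u_k)^4$. For a direction $\tilde w\in Y$, write $v_k=k\tilde w_k$ and $|v|_\gamma^2=\sum_k\gamma^k|v_k|^2$. There is $L>0$ with the following property. If $\Phi\in C^\infty(Y)$ satisfies $\Phi''(w)[\tilde w,\tilde w]\ge L|v|_\gamma^2$ for all $w,\tilde w$, then*

$$g(z,w)=\zeta^3+a(w)\zeta+W(w),\qquad\zeta=z+\Phi(w),\tag{7}$$

*is quasiconvex and $C^\infty$ on $\mathbb R\times Y$. For $w\in K$, the point $(-\Phi(w),w)$ has order 3, with functional $(\tilde z,\tilde w)\mapsto\tilde z+\Phi'(w)\tilde w$.*

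**Proof.** Fix $c\in\mathbb R$ and $\varepsilon>0$, and let $\xi(w)$ be the unique real solution of $\xi^3+(a+\varepsilon)\xi+W=c$. It is smooth. Put

$$\rho=(3\xi^2+a+\varepsilon)^{1/4},\qquad a_k=\gamma^{k/2}\alpha(u_k).$$

Then $|\xi|\le\rho^2$ and $\sum a_k^4\le\rho^4$. The derivatives of $\omega$ vanish unless $\alpha=1$. Denoting derivatives along $\tilde w$ by primes, the Cauchy-Schwarz inequality gives

$$|a'|\le C\sum a_k^3\gamma^{k/2}|v_k|\le C\rho^3|v|_\gamma,\qquad |a''|\le C\sum a_k^2\gamma^k|v_k|^2\le C\rho^2|v|_\gamma^2,$$

$$|W'|\le C\sum a_k^5\gamma^{k/2}|v_k|\le C\rho^5|v|_\gamma,\qquad |W''|\le C\sum a_k^4\gamma^k|v_k|^2\le C\rho^4|v|_\gamma^2 .$$

Implicit differentiation gives

$$\rho^4\xi'=-(a'\xi+W'),\qquad \rho^4\xi''=-\big(6\xi(\xi')^2+2a'\xi'+a''\xi+W''\big).$$

Hence $|\xi'|\le 2C\rho|v|_\gamma$ and $|\xi''|\le L|v|_\gamma^2$, with $L$ independent of $c$, $\varepsilon$ and $w$.

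Therefore $\{g+\varepsilon\zeta\le c\}=\{z\le\xi(w)-\Phi(w)\}$ is convex. Letting $\varepsilon\to0$ shows that $g$ is quasiconvex. The last assertion holds because $a$ and all derivatives of $a$ and $W$ vanish on $K$. ∎

**Example 3.11.** *On a separable Hilbert space there are four $C^\infty$ objectives and one quasiconvex $C^\infty$ constraint such that $A_b\ne\emptyset$ for every irrational $b\in(0,1)$.*

Take $d=1$, $M=2$, $\mathcal D_0=\{0\}$ and $\mathcal D_1=\{1\}$. Define $g$ by (7) with $\Phi=L\sum\gamma^ku_k^2$, and write $\omega_k=\omega(u_k)$.

Call the indices $k_j=6j^2$ *special* and all others *ordinary*. Distribute the ordinary indices cyclically into three increasing sequences $k(i,l)$, with $i=1,2,3$ and $l\ge1$. Put

$$y_i=\sum_l2^{-l}\Big(1+\frac1l\Big)\omega_{k(i,l)},\qquad e_j=1+\sum_{i=1}^j4^{-i}(2\omega_{k_i}-1),$$

$$e=\lim_je_j\in[2/3,4/3],\qquad V=\sum_j\gamma^{k_j}e_{j-1}\omega_{k_j}.$$

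In $y_i$, the $l$-th coefficient exceeds the sum of the later ones by at least $2^{-l}/(l(l+1))$. Also $k(i,l)\ge3l-3+\sqrt{l/6}$. Consequently there is $c_0>0$ such that $|y(w)-y(w^*)|\ge c_0\gamma^k$ whenever $w,w^*\in K$ differ at an ordinary index $k$.

We claim that, for distinct $w,w^*\in K$ and $C_1=5/c_0$,

$$e(w)\big(W(w^*)-W(w)\big)^{1/3}+V(w)-V(w^*)<C_1|y(w)-y(w^*)|,\tag{8}$$

where the real cube root is meant. Let $k$ be the first index at which the digits differ. If $k$ is ordinary, the left side is less than $5\gamma^k$, and (8) follows.

Let $k=k_j$ and $\sigma=u_k^*-u_k=\pm1$. Let $k'$ be the next index at which the digits differ, or $k_{j+1}$ if there is none before $k_{j+1}$. Using $|s^{1/3}-t^{1/3}|\le2^{2/3}|s-t|^{1/3}$, we bound the left side of (8) by

$$\sigma\gamma^k\big(e(w)-e_{j-1}(w)\big)+5\gamma^{k'}\le-\tfrac23\,4^{-j}\gamma^k+5\gamma^{k'}.$$

If $k'=k_{j+1}$, this is negative, since $\gamma^{k'-k}=4^{-2j-1}$. Otherwise the digits differ at the ordinary index $k'$. In both cases (8) holds.

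For arbitrary $w\in Y$, let $\bar w\in K$ have digits $\lfloor\omega_k\rfloor$. Rounding changes $\omega_k$ only when $\alpha(u_k)=1$. Put

$$R(w)=\sum_k2^{-c\sqrt k}\alpha(u_k)^2,$$

with $c>0$ small. The changes of $y$, $e$ and $V$ between $w$ and $\bar w$ are at most $CR(w)$. So are $|W(w)-W(\bar w)|^{1/3}$ and $a(w)^{1/2}$.

Let $w^*\in K_b$ and $g(z,w)\le b$. By (7), $\zeta\le(b-W(w))^{1/3}+a(w)^{1/2}$. Applying (8) to $\bar w$, we find a constant $C_2$, independent of $b$, such that

$$e(w)\zeta+V(w)-V(w^*)\le C_1|y(w)-y(w^*)|+C_2R(w),\tag{9}$$

with strict inequality if $\bar w\ne w^*$.

Choose $c_1,\dots,c_4\in\mathbb R^3$ with $\max_i\langle c_i,y\rangle\ge C_1|y|$ for all $y$, and define

$$f_i(z,w)=\langle c_i,y(w)\rangle-e(w)\zeta-V(w)+(C_2+1)R(w).$$

Let $x^*=(-\Phi(w^*),w^*)$. If $x=(z,w)$ is feasible and $f(x)\le f(x^*)$, then (9) forces $R(w)=0$ and $\bar w=w^*$. It follows that $\zeta\le0$ and $f(x)=f(x^*)-e(w)\zeta\mathbf 1$, so $f(x)=f(x^*)$. Thus $x^*$ is a Pareto minimum. Condition (1) fails there, because $g'(x^*)=0$ and $\partial_zf_i<0$ for all $i$.

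**Example 3.12.** *Let $p\ge8$ and $0\le\theta<p-7$. On a separable Hilbert space there are $p$ continuous linear objectives and one quasiconvex $C^\infty$ constraint such that $\dim_HA_b>\theta$ for every irrational $b\in(0,1)$.*

Take

$$d=p-1,\qquad\mathcal D=\{0,\dots,N-1\}^d,\qquad r=\frac1{40dN},\qquad\gamma=\frac{r^2}{20},\qquad M=\gamma^{-3}.$$

Divide $\mathcal D$ into $M$ classes of at least $q=\lfloor N^d/M\rfloor$ elements. The right side of (6) tends to $d-6=p-7$ as $N\to\infty$. Fix $N$ so that it exceeds $\theta$. Define continuous linear maps

$$T(w)=\sum_kr^ku_k,\qquad s_k(w)=\sum_{l>k}r^{l-k}u_l .$$

On $K$ we have $|s_k|<1/20$.

We need a function $\Phi$ satisfying Lemma 3.10 whose derivatives at all points of $K$ factor through $T$. Let $\chi(u)=\sum_{i=1}^d(1-\cos2\pi u^{(i)})$, where $u^{(i)}$ are the coordinates of $u$. Let $\Psi$ be smooth and convex, with $\Psi=0$ on $(-\infty,1/4]$ and $\Psi'=1$ on $[1/2,\infty)$. Put

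$$\Gamma(u,s)=\chi(u)+\Psi\big(\chi(u)+100|s|^2\big).$$

Then $\Gamma'=0$ when $u\in\mathbb Z^d$ and $|s|<1/20$.

Along a direction $(v,\sigma)$ we have $\Gamma''\ge(1+\Psi')\chi''+200\Psi'|\sigma|^2$. If $\chi(u)\le1/2$, this is at least $19|v|^2$. Otherwise $\Psi'=1$, and it is at least $200|\sigma|^2-80|v|^2$. In either case

$$\Gamma''\ge9|\sigma|^2-160|v+\sigma|^2.\tag{10}$$

Define

$$\Phi=3L\Big(5|T|^2+\sum_k\gamma^k\Gamma(u_k,s_k)\Big).$$

For a direction $\tilde w$ put $H_k=\sum_{l\ge k}r^lv_l$. Then $r^ks_k(\tilde w)=H_{k+1}$ and $r^k(v_k+s_k(\tilde w))=H_k$. By (10),

$$\frac{\Phi''}{3L}\ge10|H_1|^2+\sum_k20^{-k}\big(9|H_{k+1}|^2-160|H_k|^2\big)\ge\sum_k20^{1-k}|H_k|^2 .$$

On the other hand,

$$|v|_\gamma^2=\sum_k20^{-k}|H_k-H_{k+1}|^2\le3\sum_k20^{1-k}|H_k|^2 .$$

So Lemma 3.10 applies, and we define $g$ by (7). For $w\in K$,

$$\Phi'(w)\tilde w=\langle30L\,T(w),T(\tilde w)\rangle.$$

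Let $c_1,\dots,c_p$ be the vertices of a simplex in $\mathbb R^d$ containing $30L\,T(K)$ in its interior, and put

$$f_i(z,w)=-z-\langle c_i,T(w)\rangle .$$

Let $w^*\in K_b$ and $x^*=(-\Phi(w^*),w^*)$. Write $30L\,T(w^*)=\sum\lambda_ic_i$ with $\lambda\in\Delta$, $\lambda>0$. Then $\ell_{x^*}=-\sum\lambda_if_i$. By Lemma 3.4, $x^*$ minimizes $\sum\lambda_if_i$ on $S_b$, so it is a Pareto minimum.

Since $T$ is onto, the $f_i$ are linearly independent. As $g'(x^*)=0$, condition (1) fails. Finally, $T(w^*)$ is a linear function of $f(x^*)$, so (6) gives $\dim_HA_b>\theta$.

The preceding results yield the following optimality conditions and their exact range.

**Theorem 3.13.** *Consider $(\mathrm{MP}_b)$ on an open convex subset of a separable Banach space, with objectives having finite convex Dini derivatives. Suppose that one of the following holds:*

*(a) $p\le2$ and $g$ is $C^{1,1}$.*

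*(b) $p\le3$ and each $g_j$ is quasiconvex and $C^3$.*

*(c) $p\le7$, each $f_i$ is convex, and each $g_j$ is quasiconvex and $C^5$.*

*Then, for almost every $b\in\mathbb R^m$, every local weak Pareto minimum is a Kuhn-Tucker point.*

*None of the numbers 2, 3, 7 can be raised, even for global Pareto minima of $C^\infty$ problems on Hilbert space with one constraint satisfying Slater's condition. In (a), $C^{1,1}$ cannot be replaced by $C^{1,s}$ for any $0<s<1$.*

**Proof.** In these ranges the measures in Theorems 3.3, 3.5 and 3.6 are counting measures, so $A_b=\emptyset$ for almost every $b$.

Example 3.9 with $\kappa=2$ and $p=3$, Example 3.11, and Example 3.12 with $p=8$ show that the three numbers are exact. In each of them $g$ takes the value 0, so Slater's condition holds for $b>0$. The last assertion is Example 3.9 with $p=2$ and $\kappa=1+s$. ∎
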